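\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb}
\usepackage[tbtags]{amsmath}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\EE}{\boldsymbol{E}}
\newcommand{\nty}{n\to\infty}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\sf Optimal Bahadur -- Kiefer Representations\\ for Central and Intermediate Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\small\it We determine how small the remainder in the Bahadur -- Kiefer representation can be when the sample quantile is replaced by an arbitrary estimator. Its order cannot be improved, even for analytic densities, but Kiefer's constants can. In both his pointwise and his uniform law, the best constant over all estimators is exactly $1/\sqrt2$ times the classical one. The same factor is optimal for the quadratic approximation of a trimmed sum. The lower bounds hold almost everywhere in arbitrarily small smooth families, and explicit estimators attain them. For central and intermediate levels we also find the local minimax mean square of both remainders. For quantiles it is attained by bagging.}
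\end{abstract}

\section{Introduction}

Since the work of Bahadur \cite{bah} and Kiefer \cite{k67,k70}, the standard way to study a quantile estimator has been to write it as an average of independent terms plus a remainder. For the sample quantile the size of this remainder is known exactly. In this paper we find how small it can be made by any choice of the estimator.

Let $X_1,X_2,\dots$ be i.i.d. random variables with a continuous distribution function ($df$) $F$ and quantile function $Q=F^{-1}$. Let $F_n$ be the empirical $df$ and $F_n^{-1}$ its left-continuous inverse. For $0<p<1$ put $q=1-p$ and $\xi_p=Q(p)$, and write $\ell_n=\log\log n$. The sample quantile and the trimmed sum
\[
S_{n,0}(p)=F_n^{-1}(p),\qquad S_{n,1}(p)=\int_0^pF_n^{-1}(u)\,du
\]
are approximated, respectively, by
\begin{align}
L_{n,0}(p,F)&=\xi_p-Q'(p)\,[F_n(\xi_p)-p],\label{L0}\\
L_{n,1}(p,F)&=p\,\xi_p-\int_{-\infty}^{\xi_p}F_n(x)\,dx+\tfrac12\,Q'(p)\,[F_n(\xi_p)-p]^2.\label{L1}
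\end{align}
The first is Bahadur's linear term. The second is the mean of the i.i.d. variables $X_i\wedge\xi_p-q\xi_p$ plus a quadratic term. With $v=F_n(\xi_p)$,
\begin{equation}\label{between}
L_{n,1}(p,F)-S_{n,1}(p)=\int_p^v[F_n^{-1}(u)-\xi_p]\,du+\tfrac12Q'(p)(v-p)^2 .
\end{equation}
Thus the second remainder is that of the representation for the sum of the order statistics between the sample and the population quantile. For $\nu=0,1$ put
\begin{equation}\label{norm}
b_{n,\nu}(F)=Q'(p)\,(pq)^{(2\nu+1)/4}\Bigl(\frac{2\ell_n}n\Bigr)^{(2\nu+3)/4},\qquad
\gamma_0=3^{-3/4},\quad\gamma_1=3^{1/4}5^{-5/4}.
\end{equation}
The classical laws read
\begin{equation}\label{kp}
\limsup_{\nty}\frac{|S_{n,\nu}(p)-L_{n,\nu}(p,F)|}{b_{n,\nu}(F)}=\sqrt2\,\gamma_\nu\qquad\text{a.s.}
\end{equation}
For $\nu=0$ and smooth $F$ this is due to Kiefer \cite{k67}. For $\nu=1$ and uniform $F$ it is the law of Cs\'aki et al.\ \cite{ccfsz} for the Vervaat error process. With $\bar b_n=n^{-3/4}(\log n)^{1/2}\ell_n^{1/4}$, Kiefer \cite{k70} also proved that
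\begin{equation}\label{ku}
\limsup_{\nty}\ \sup_{0<p<1}\frac{|S_{n,0}(p)-L_{n,0}(p,F)|}{Q'(p)\,\bar b_n}=2^{-1/4}\qquad\text{a.s.}
\end{equation}
The mean square of Bahadur's remainder was found by Duttweiler \cite{dut}. Gribkova and Helmers \cite{gh} obtained both representations at intermediate levels $p_n\to0$ or $1$, and used them for Edgeworth expansions of slightly trimmed sums \cite{gh2}. For a recent multivariate form of \eqref{ku} see \cite{ahi}.

All these results concern the empirical quantile. It is natural to blame the slow rate on the roughness of this statistic and to look for a better one. Xiang \cite{xia} and Ralescu \cite{ral} gave representations for smoothed quantiles. Fernandes, Guerre and Horta \cite{fgh} obtained a remainder of smaller order by smoothing, but their linear term and centering change with the bandwidth. Closest to our question is the note of Knight and Bassett \cite{kb}, who showed that averaging subsample quantiles can improve the second order behavior of the sample quantile, and related this to bagging. These papers analyze particular estimators and give no bound valid for all of them.

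We prove that over all estimators the best constants in \eqref{kp} and \eqref{ku} are $\gamma_\nu$ and $2^{-3/4}$. We also find the least mean square of both remainders, at central and intermediate levels. In particular, no statistic improves the leading orders obtained in \cite{gh}, apart from their logarithmic factors.

The reason is that $L_{n,\nu}$ depends roughly on the unknown point $\xi_p$. Suppose the data locate this point within $\pm h$. Then $L_{n,0}$ is an unknown value of a Brownian-like path on an interval of length $2h$. The sample quantile uses the value at the center, and errs by an increment over length $h$. The midrange of the path errs by half an increment over length $2h$, which gains a factor $\sqrt2$.

Our lower bounds start from Le Cam's two-point and Bayes arguments (cf.\ \cite{vdv}); Lemma~\ref{twopoint} turns the former into an almost sure statement at almost every parameter. The upper bounds use the functional approach of Deheuvels and Mason \cite{dm}, with a window chosen in the manner of Lepski \cite{lep}.

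\section{Statement of results}

For fixed levels we use the following conditions.

\medskip\noindent
$[A_1].$ \ {\it $Q$ is twice continuously differentiable on $(0,1)$, and $Q'>0$ there.}

\medskip\noindent
$[A_2].$ \ {\it The same holds on the closed interval $[0,1]$.}

\medskip
A lower bound cannot hold at every $F$, because $L_{n,\nu}(p,F_0)$ is a statistic with zero remainder at $F_0$. We therefore embed a given $F$ in a small family. Fix $0<\eps_0\le1/2$ and equip $\Theta=(-1,1)^{\mathbb N}$ with the product of uniform distributions. For $\theta\in\Theta$ let $H_\theta$ be the $df$ on $[0,1]$ with density
\begin{equation}\label{family}
H_\theta'(u)=1+\eps_0\sum_{i\ge1}2^{-i}\theta_i\cos(\pi iu),\qquad\text{and put}\quad F_\theta=H_\theta\circ F .
\end{equation}
These densities are analytic and at least $1/2$. As $\eps_0\to0$ they tend to $1$ in every $C^m$ norm. Each $F_\theta$ inherits $[A_1]$ or $[A_2]$ from $F$. We write $\PP_\theta$ for sampling from $F_\theta$. A statistic $T_n$ is any Borel function of $X_1,\dots,X_n$. It may depend on $F$ and $\eps_0$, but not on $\theta$.

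\begin{theorem}\label{lower}
Suppose that $[A_1]$ holds, $0<p<1$ and $\nu\in\{0,1\}$. Then for every sequence of statistics $T_n$ and almost every $\theta$,
\begin{equation}\label{low}
\limsup_{\nty}\frac{|T_n-L_{n,\nu}(p,F_\theta)|}{b_{n,\nu}(F_\theta)}\ge\gamma_\nu\qquad\PP_\theta\text{-a.s.}
\end{equation}
\end{theorem}

To attain this bound, take a bandwidth $\Delta$, estimate $Q'(p)$ by
$\hat d=[F_n^{-1}(p+\Delta)-F_n^{-1}(p-\Delta)]/(2\Delta)$, and define
\begin{equation}\label{Y}
Y_0(v)=F_n^{-1}(v)-\hat d\,(v-p),\qquad Y_1(v)=S_{n,1}(p)+\int_p^v[Y_0(u)-Y_0(v)]\,du .
\end{equation}
Up to a small error, $Y_\nu(v)$ is the value that $L_{n,\nu}$ would have if $F_n(\xi_p)$ were equal to $v$. Put
\begin{equation}\label{hrho}
\Delta=n^{-1/3},\qquad h_n=(2pq\,\ell_n/n)^{1/2},\qquad\rho_n=(2h_n\ell_n/n)^{1/2},
\end{equation}
so that $b_{n,\nu}(F)=Q'(p)h_n^\nu\rho_n$. Let $\hat t$ be the supremum of those $t\in[0,2]$ for which the oscillation of $Y_\nu$ on $[p-th_n,p+th_n]$ is at most $2\gamma_\nu\hat d\,h_n^\nu\rho_n$. Let $T^\circ_{n,\nu}$ be the average of the supremum and the infimum of $Y_\nu$ on $[p-\hat th_n,p+\hat th_n]$. This statistic does not depend on $F$. Here and below $n$ is large enough for the definitions to make sense.

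\begin{theorem}\label{upper}
For every $F$ satisfying $[A_1]$, $0<p<1$ and $\nu\in\{0,1\}$,
\[
\limsup_{\nty}\frac{|T^\circ_{n,\nu}-L_{n,\nu}(p,F)|}{b_{n,\nu}(F)}\le\gamma_\nu\qquad\text{a.s.}
\]
\end{theorem}

In Kiefer's original normalization, his constant $2^{5/4}3^{-3/4}$ is thus replaced by $(2/3)^{3/4}$. Changing the summands in the linear term does not help either.

\begin{corollary}\label{anypsi}
Suppose that $[A_1]$ holds, $0<p<1$, and $T_n$ is any sequence of statistics. For almost every $\theta$ there is no pair of a number $c<\gamma_0$ and a function $\psi\in L^2(F_\theta)$ of mean zero such that
\[
\limsup_{\nty}\frac1{b_{n,0}(F_\theta)}\Bigl|T_n-F_\theta^{-1}(p)-\frac1n\sum_{i=1}^n\psi(X_i)\Bigr|\le c\qquad\PP_\theta\text{-a.s.}
\]
\end{corollary}

For the uniform law the optimal estimator is a quasi-quantile (cf.\ Reiss \cite{rei}). Put $a_n=(\ell_n/2n)^{1/2}$ and
\[
\bar T_n(p)=\begin{cases}\frac12[F_n^{-1}(p-a_n)+F_n^{-1}(p+a_n)],&1/20\le p\le19/20,\\ F_n^{-1}(p)&\text{otherwise.}\end{cases}
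\]

\begin{theorem}\label{unif}
Suppose that $[A_2]$ holds. For any statistics $T_n(p)$, $0<p<1$, and almost every $\theta$,
\begin{equation}\label{ulow}
\limsup_{\nty}\ \sup_{0<p<1}\frac{|T_n(p)-L_{n,0}(p,F_\theta)|}{(F_\theta^{-1})'(p)\,\bar b_n}\ge2^{-3/4}\qquad\PP_\theta\text{-a.s.}
\end{equation}
On the other hand, for every $F$ satisfying $[A_2]$,
\begin{equation}\label{uup}
\limsup_{\nty}\ \sup_{0<p<1}\frac{|\bar T_n(p)-L_{n,0}(p,F)|}{Q'(p)\,\bar b_n}\le2^{-3/4}\qquad\text{a.s.}
\end{equation}
\end{theorem}

We turn to moving levels. Let $k_n$ be integers with $r_n=k_n\wedge(n-k_n)\to\infty$, at any rate. Put $p_n=k_n/n$, $q_n=1-p_n$ and $s_n=(p_nq_n/n)^{1/2}$.

\medskip\noindent
$[A_3].$ \ {\it For every $C>0$ and all large $n$, $Q$ has a positive continuous derivative on the interval $|u-p_n|\le Cs_n\sqrt{\log r_n}$, and $Q'(u)/Q'(p_n)=1+o(r_n^{-1/4})$ uniformly on it.}

\medskip
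This condition makes the deterministic part of the remainder (the term with $\Psi$ in \cite{gh}) negligible. Define
\[
\beta_{n,\nu}=Q'(p_n)(p_nq_n)^{(2\nu+1)/4}n^{-(2\nu+3)/4},\qquad v_\nu=\int_{-\infty}^\infty t^{2\nu}\Phi(t)(1-\Phi(t))\,dt,
\]
where $\Phi$ is the standard normal $df$. Integration by parts gives $v_0=1/\sqrt\pi$ and $v_1=5/(6\sqrt\pi)$. Let $\mathcal N_n(M)$ be the set of all $H\circ F$, where $H$ is a $C^\infty$ $df$ on $[0,1]$ with $|H'-1|\le Mr_n^{-1/2}$.

Put $\lambda_n=2\sqrt{\log r_n}$. Let $\mu_n$ be any probability laws on $[-\lambda_n,\lambda_n]$ which converge weakly to $N(0,1)$ and have bounded fourth moments. With $p=p_n$ and $\Delta=\lambda_ns_n$ in \eqref{Y}, set
\[
T^*_{n,\nu}=\int Y_\nu(p_n+ts_n)\,\mu_n(dt).
\]

\begin{theorem}\label{inter}
Suppose that $r_n\to\infty$, $[A_3]$ holds and $\nu\in\{0,1\}$. Then
\begin{equation}\label{lam}
\lim_{M\to\infty}\liminf_{\nty}\ \inf_{T_n}\sup_{\tilde F\in\mathcal N_n(M)}
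\EE_{\tilde F}\min\Bigl\{\Bigl(\frac{T_n-L_{n,\nu}(p_n,\tilde F)}{\beta_{n,\nu}}\Bigr)^2,\,M\Bigr\}=v_\nu .
\end{equation}
This value is attained by $T^*_{n,\nu}$. Namely, for fixed $M$ and under any sequence $\tilde F\in\mathcal N_n(M)$,
\begin{equation}\label{limit}
\frac{T^*_{n,\nu}-L_{n,\nu}(p_n,\tilde F)}{\beta_{n,\nu}}\ \xrightarrow{d}\ \int_{-\infty}^\infty t^\nu\bigl(\mathbf 1\{Z\le t\}-\Phi(t)\bigr)\,dW(t),
\end{equation}
where $Z$ is standard normal and $W$ is an independent two-sided Wiener process. The limit has second moment $v_\nu$. For $S_{n,\nu}(p_n)$ the limit is $\int_0^Zt^\nu dW(t)$, whose second moment is larger: $\sqrt{2/\pi}$ for $\nu=0$ and $\frac23\sqrt{2/\pi}$ for $\nu=1$.
\end{theorem}

\begin{remark}\rm
For $\nu=0$ and symmetric $\mu_n$ the slope $\hat d$ cancels, and $T^*_{n,0}$ is a kernel quantile estimator with bandwidth $s_n$. One may also take for $\mu_n$ the law of $(B-p_n)/s_n$, Winsorized at $\pm\lambda_n$, where $B$ is the $k_n$-th of $n$ uniform order statistics. By the Bernstein and Cauchy -- Schwarz inequalities its mean is $O(r_n^{-1/2})$, so the term with $\hat d$ is $o_P(\beta_{n,0})$. What remains is the bootstrap mean of the sample quantile, with its extreme weights moved inwards. Thus the bagged quantile, which is essentially the estimator of Harrell and Davis \cite{hd}, is optimal in \eqref{lam}.
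\end{remark}

\begin{remark}\rm
The lower bounds do not apply to linear terms whose summands are smoothed with a bandwidth depending on $n$, as in \cite{fgh}. They show that such a change is necessary for a better rate. For moving levels we prove optimality in the sense of \eqref{lam} only.
\end{remark}

\begin{example}\rm
If $[A_1]$ holds and $\sup u(1-u)|Q''(u)|/Q'(u)<\infty$, the ratio in $[A_3]$ is $1+O((\log r_n/r_n)^{1/2})$. Hence Theorem~\ref{inter} applies with any $r_n\to\infty$ to the normal, Cauchy, Pareto, Gumbel and Weibull laws. For the super-heavy tail $Q(u)=\exp(1/(1-u))$ considered in \cite{gh}, with $p_n\to1$, it applies when $n\,r_n^{-5/4}\sqrt{\log r_n}\to0$.
\end{example}

The proofs occupy Sections~\ref{s3}--\ref{s7}. Three estimates for the uniform empirical process are given in the Appendix. Throughout, $U_i=F(X_i)$, $G_n$ is the empirical $df$ of $U_1,\dots,U_n$, $V_n=G_n^{-1}$ and $A_n(u)=G_n(u)-u$. Almost surely $F_n\circ Q=G_n$, $F_n^{-1}=Q\circ V_n$ and, uniformly in $u$,
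\begin{equation}\label{inv}
V_n(u)=u-A_n(V_n(u))+O(1/n).
\end{equation}

\section{Proof of Theorem~\ref{lower}}\label{s3}

We first compare the values of $L_{n,\nu}$ for two nearby $df$'s on the same sample.

\begin{lemma}\label{diff}
Let the $df$'s $F^\pm$ have $p$-quantiles $Q(u^\pm)$, and let $d^\pm$ be the derivatives of their quantile functions at $p$. Suppose that $d^\pm/d$, and $Q'(u)/d$ for all $u$ between $u^-$ and $u^+$, lie within $\eps$ of $1$. Let $m$ be the supremum of $|u-p|+|A_n(u)|$ over these $u$, and put $\bar A=\frac12[A_n(u^-)+A_n(u^+)]$. Then
\begin{equation}\label{difference}
L_{n,\nu}(p,F^+)-L_{n,\nu}(p,F^-)=(-1)^{\nu+1}d\,\Bigl\{\int_{u^-}^{u^+}(u-p+\bar A)^\nu dA_n(u)+O(\eps m^{\nu+1})\Bigr\},
\end{equation}
with an absolute constant in $O(\cdot)$.
\end{lemma}

\noindent{\bf Proof.} Substitute $x=Q(u)$ and replace $d^\pm$ and $Q'$ by $d$, at a cost $O(d\eps m^{\nu+1})$. For $\nu=0$ there remains $d\,[u-G_n(u)]_{u^-}^{u^+}$. For $\nu=1$ there remains $d$ times
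\[
-\int_{u^-}^{u^+}(u-p+A_n)\,du+\tfrac12\bigl[(u-p+A_n)^2\bigr]_{u^-}^{u^+}
=-\int_{u^-}^{u^+}A_n\,du+\bigl[(u-p+\bar A)A_n\bigr]_{u^-}^{u^+}.
\]
Integration by parts gives \eqref{difference}. $\quad\square$

\medskip
Fix $\theta\in\Theta$ and a non-zero sequence $e$ with finitely many non-zero terms, all rational. Write $F_t$ and $\PP_t$ for $F_{\theta+te}$ and $\PP_{\theta+te}$. Under $\PP_{t+\delta}$ the variable $F_t(X_1)$ has density $1+\delta g_t$ on $[0,1]$, where $g_t$ is smooth and $\int g_t=0$. The functions
\begin{equation}\label{kappa}
I(t)=\int_0^1g_t^2>0,\qquad\kappa(t)=\frac{\bigl|\int_0^pg_t\bigr|}{\sqrt{pq\,I(t)}}
\end{equation}
are continuous. Note that $\kappa(t)$ is the absolute correlation of the score with $\mathbf 1\{X_1\le F_t^{-1}(p)\}$. For a constant $c>0$ and $j\ge2$ put
\[
n_j=j^{2j},\qquad\delta_j=c\,(2\ell_{n_j}/n_j)^{1/2},\qquad\mathcal F_j=\sigma(X_1,\dots,X_{n_j}).
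\]
Then $\ell_{n_j}\sim\log j$ and $n_{j-1}/n_j\le j^{-2}$.

\begin{lemma}\label{twopoint}
Let $J$ be an open interval of admissible values of $t$, and let the events $B_j(t)\in\mathcal F_j$ be jointly measurable in $t$ and the sample. Let $\pi_j(t)=\PP_t(B_j(t)\mid\mathcal F_{j-1})$, computed by integrating out the last $n_j-n_{j-1}$ observations. Suppose that for each $t\in J$
\begin{equation}\label{hyp}
\PP_t\bigl(\pi_j(t-\delta_j)+\pi_j(t+\delta_j)\ge2/j\bigr)\to1 .
\end{equation}
Then $\PP_t(B_j(t)\text{ infinitely often})=1$ for almost every $t\in J$.
\end{lemma}

\noindent{\bf Proof.} Consider the finite measure $\boldsymbol M=dt\,\PP_t(d\omega)$ on $J\times\mathbb R^{\mathbb N}$ and the sets $C_j=\{\pi_j(t)\ge1/j\}$. We claim that for every measurable set $E$
\begin{equation}\label{half}
\liminf_{j\to\infty}\boldsymbol M(C_j\cap E)\ge\tfrac12\boldsymbol M(E).
\end{equation}
Let $D\in\mathcal F_i$ and $f_j(t)=\PP_t(D,\ \pi_j(t)\ge1/j)$. On $\mathcal F_{j-1}$ the $\chi^2$ distance of $\PP_{t\pm\delta_j}$ from $\PP_t$ is $(1+\delta_j^2I(t))^{n_{j-1}}-1\to0$. Hence \eqref{hyp} gives
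\[
f_j(t-\delta_j)+f_j(t+\delta_j)\ge\PP_t(D)-o(1).
\]
Integrate over an interval $J'$ with closure in $J$. The shifts change the integrals by $O(\delta_j)$, so \eqref{half} holds for $E=J'\times D$. It extends to finite disjoint unions of such sets, and by approximation in measure to all $E$.

Now take $E=\{\sum_jj^{-1}\mathbf 1_{C_j}\le K\}$. Then $\sum_jj^{-1}\boldsymbol M(C_j\cap E)<\infty$, and \eqref{half} forces $\boldsymbol M(E)=0$. As $K$ is arbitrary, $\sum_j\pi_j(t)=\infty$ $\boldsymbol M$-almost everywhere. L\'evy's conditional Borel -- Cantelli lemma completes the proof. $\quad\square$

\medskip
We apply the lemma, for a number $y>0$, to
\[
B_j(t)=\bigl\{|T_n-L_{n,\nu}(p,F_t)|\ge y\,b_{n,\nu}(F_t)\bigr\},\qquad n=n_j .
\]
Put $a=c\sqrt{I(t)}$ and $\kappa=\kappa(t)$. We shall verify \eqref{hyp} at every $t$ such that
\begin{equation}\label{y}
y^2<\frac{(\kappa a)^{2\nu+1}(1-a^2)}{2(2\nu+1)} .
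\end{equation}
Fix such a $t$. Choose $\alpha>0$ with $a^2+\alpha^2<1$ so that \eqref{y} still holds with $\alpha^2$ in place of $1-a^2$. Write $\delta=\delta_j$, $\ell=\ell_n$ and $g=g_t$. Let $Q$, $U_i$, $A_n$ now refer to $F_t$, and put $d=Q'(p)$.

The $p$-quantiles of $F_{t\pm\delta}$ are the points $Q(u)$ with $u\pm\delta\int_0^ug=p$. Label these two $df$'s $F^-$ and $F^+$ so that $u^-<u^+$. Then
\begin{equation}\label{window}
u^\pm=p\pm h+O(\delta^2),\qquad h=\delta\Bigl|\int_0^pg\Bigr|=\kappa a\,h_n,
\end{equation}
and by $[A_1]$ Lemma~\ref{diff} applies with $\eps=O(\delta)$. Note that $h\asymp\delta\asymp(\ell/n)^{1/2}$.

We now construct a third law under which the difference \eqref{difference} is typically large. Let $\phi$ be the function $(u-p)^\nu\mathbf 1\{u^-<u\le u^+\}$ minus its integral, and put
\[
\sigma^2=\int_0^1\phi^2\sim\frac{2h^{2\nu+1}}{2\nu+1},\qquad\eta=\alpha\,(2\ell/n)^{1/2}\phi/\sigma .
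\]
Then $\sup|\eta|=O(h^{1/2})$ and $\int|\eta|=O(h^{3/2})=o(n^{-1/2})$. Under the law $\tilde\PP$, let $U_1,\dots,U_n$ be independent, the first $n_{j-1}$ uniform and the others with density $1+\eta$. By Chebyshev's inequality, under $\tilde\PP$,
\[
\int_{u^-}^{u^+}(u-p)^\nu dA_n=\frac1n\sum_{i=1}^n\phi(U_i)=(\alpha+o_P(1))\,\sigma\Bigl(\frac{2\ell}n\Bigr)^{1/2},
\qquad A_n(u^+)-A_n(u^-)=O_P(h^{3/2}).
\]
The first quantity is of order $h^{\nu+3/2}$. Kolmogorov's bound for each of the two blocks of observations gives $\sup|A_n|=O_P(n^{-1/2})=o_P(h)$. Hence $\bar A$ and the error term contribute $o_P(h^{\nu+3/2})$ to \eqref{difference}, and
\[
\frac{|L_{n,\nu}(p,F^+)-L_{n,\nu}(p,F^-)|}{b_{n,\nu}(F_t)}\ \xrightarrow{\tilde\PP}\ \alpha\Bigl(\frac{2(\kappa a)^{2\nu+1}}{2\nu+1}\Bigr)^{1/2}>2y .
\]
Since $b_{n,\nu}(F^\pm)\sim b_{n,\nu}(F_t)$, the triangle inequality yields, whatever $T_n$ is,
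\begin{equation}\label{union}
\tilde\PP\bigl(B_j(t-\delta)\cup B_j(t+\delta)\bigr)\to1 .
\end{equation}

Next consider the log-likelihood ratios
\[
\Lambda^\pm=\sum_{i=n_{j-1}+1}^n\log\frac{1+\eta(U_i)}{1\pm\delta g(U_i)} .
\]
All the densities tend to $1$ uniformly, and $n\delta\int|\eta|\to0$. So under $\tilde\PP$ the variable $\Lambda^\pm$ has variance $O(\ell)$ and mean
\[
(1+o(1))\,\frac n2\int_0^1(\eta\mp\delta g)^2=(\alpha^2+a^2+o(1))\log j .
\]
Let $E_j$ be the event that the union in \eqref{union} occurs and both $\Lambda^\pm\le\log(j/4)$. Since $\alpha^2+a^2<1$, we have $\tilde\PP(E_j)\to1$. A change of measure in the last block gives
\[
\pi_j(t-\delta)+\pi_j(t+\delta)\ge\frac4j\,\tilde\PP(E_j\mid\mathcal F_{j-1}).
\]
The conditional probability exceeds $1/2$ with probability tending to one, and $\tilde\PP=\PP_t$ on $\mathcal F_{j-1}$. This proves \eqref{hyp}.

For fixed $c$ and $y$ the set of $t$ satisfying \eqref{y} is open. Apply Lemma~\ref{twopoint} to its components, for all rational $c$ and $y$. We have
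\begin{equation}\label{gamma}
\max_{0\le a\le1}\frac{a^{2\nu+1}(1-a^2)}{2(2\nu+1)}=\gamma_\nu^2,
\end{equation}
the maximum being attained at $a^2=(2\nu+1)/(2\nu+3)$. It follows that for almost every $t$ the upper limit in \eqref{low} is a.s.\ at least $\kappa(t)^{\nu+1/2}\gamma_\nu$.

Let $\kappa_e(\theta)$ be the correlation \eqref{kappa} at the point $\theta$ in the direction $e$. The set of $\theta$ where the almost sure bound $\kappa_e(\theta)^{\nu+1/2}\gamma_\nu$ fails is measurable, and it meets every line parallel to $e$ in a null set. By Fubini's theorem it is null, and so is the union of these sets over the countably many $e$.

Finally, as functions of $F(X_1)$, the scores at $\theta$ are $\eps_0\sum_i2^{-i}e_i\cos(\pi iu)/H_\theta'(u)$. The numerators are dense among the functions of mean zero in $L^2(du)$. Division by $H_\theta'$ maps this space isomorphically onto the functions of mean zero in $L^2(dH_\theta)$. Therefore $\sup_e\kappa_e(\theta)=1$ for every $\theta$, and \eqref{low} follows. $\quad\square$

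\section{Proof of Theorem~\ref{upper}}\label{s4}

We begin with pathwise relations that will be used again in Section~\ref{s6}. Let $p$, $h$, $\rho$ depend on $n$, with $1/n=o(\rho)$, $\rho=o(h)$ and $h=o(p\wedge q)$. Put
\begin{equation}\label{local}
\begin{gathered}
z_n=\frac{A_n(p)}h,\qquad w_n(t)=\frac{A_n(p+th)-A_n(p)}\rho,\\
\omega_n(t)=\frac{V_n(p+th)-V_n(p)-th}\rho .
\end{gathered}
\end{equation}

\begin{lemma}\label{inversion}
Suppose that $z_n\to z$ and $w_n\to w$ locally uniformly, where $w$ is continuous. Then, locally uniformly,
\[
V_n(p+th)=p+(t-z+o(1))h,\qquad\omega_n(t)\to\omega(t):=w(-z)-w(t-z).
\]
Moreover, $V_n(G_n(p))=p+o(\rho)$.
\end{lemma}

\noindent{\bf Proof.} We have $G_n(p+th)=p+(t+z+o(1))h$ locally uniformly, and the first assertion follows by monotonicity. Inserting it in \eqref{inv} gives
\[
V_n(p+th)=p+(t-z_n)h-\rho\,[w(t-z)+o(1)].
\]
This yields the second assertion, and the third on taking $t=z_n$. $\quad\square$

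\medskip
Put $d=Q'(p)$ and
\[
y_{n,\nu}(t)=\frac{Y_\nu(p+th)-S_{n,\nu}(p)}{d\,h^\nu\rho}.
\]
Suppose that
\begin{equation}\label{slope}
\hat d/d=1+o(\rho/h),\qquad Q'(u)/d=1+o(\rho/h),
\end{equation}
the latter uniformly on an interval containing $p$ and $V_n(p\pm Kh)$. Then by the mean value theorem and \eqref{Y}, uniformly for $|t|\le K$,
\begin{equation}\label{yy}
y_{n,0}(t)=\omega_n(t)+o(1)\bigl(|t|+|\omega_n(t)|\bigr),\qquad y_{n,1}(t)=\int_0^t[y_{n,0}(s)-y_{n,0}(t)]\,ds .
\end{equation}
With $v=F_n(\xi_p)=p+z_nh$, formulas \eqref{L0}, \eqref{between} and \eqref{Y} give
\begin{align*}
L_{n,0}-Y_0(v)&=\xi_p-F_n^{-1}(v)+(\hat d-d)(v-p),\\
L_{n,1}-Y_1(v)&=-(v-p)\bigl[\xi_p-F_n^{-1}(v)+\tfrac12(\hat d-d)(v-p)\bigr].
\end{align*}
In the situation of Lemma~\ref{inversion}, with $|z|<K$, we have $\xi_p-F_n^{-1}(v)=o(d\rho)$. Consequently
\begin{equation}\label{conv}
y_{n,\nu}(t)\to y_\nu(t):=\int_0^t(-s)^\nu d\omega(s),\qquad
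\frac{L_{n,\nu}-S_{n,\nu}(p)}{d\,h^\nu\rho}\to y_\nu(z).
\end{equation}
The first convergence is uniform on $[-K,K]$, and the integral is defined by parts.

Now fix $p$ and take $h=h_n$, $\rho=\rho_n$ and $\Delta$ from \eqref{hrho}. Then $\rho/h\asymp(\ell_n/n)^{1/4}$. By \eqref{inv}, Lemma~\ref{maximal} on $[p-2\Delta,p+2\Delta]$ and the Borel -- Cantelli lemma,
\[
V_n(p+\Delta)-V_n(p-\Delta)=2\Delta+O\bigl((\Delta\log n/n)^{1/2}\bigr)\qquad\text{a.s.}
\]
So $[A_1]$ gives $\hat d/d=1+O(n^{-1/3}\sqrt{\log n})$ a.s. Also $V_n(p\pm2h)=p+O(h)$ a.s. Hence \eqref{slope} holds a.s.\ with $K=2$.

Fix a sample path on which this and Lemma~\ref{strassen} hold. Every subsequence has a further subsequence along which $\hat t\to\tau$ and $(z_n,w_n)\to(z,w)$, with $z^2+\int(w')^2\le1$. Let $R(t)$ be the interval $y_\nu([-t,t])$ and $|R(t)|$ its length. By the Cauchy -- Schwarz inequality and \eqref{gamma},
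\begin{equation}\label{range}
|R(|z|)|\le\Bigl(\frac{2|z|^{2\nu+1}}{2\nu+1}\Bigr)^{1/2}(1-z^2)^{1/2}\le2\gamma_\nu .
\end{equation}
The definition of $\hat t$, the uniform convergence in \eqref{conv} and the continuity of $y_\nu$ show that $|R(\tau)|\le2\gamma_\nu$, with equality if $\tau<2$.

If $\tau\ge|z|$, then $y_\nu(z)\in R(\tau)$. If $\tau<|z|\le1$, then $R(\tau)$ has length $2\gamma_\nu$ and is contained in $R(|z|)$. By \eqref{range} the two intervals coincide, and again $y_\nu(z)\in R(\tau)$. By \eqref{conv}, the ratio $(T^\circ_{n,\nu}-L_{n,\nu})/b_{n,\nu}(F)$ tends to the midpoint of $R(\tau)$ minus $y_\nu(z)$. This is at most $\gamma_\nu$ in absolute value. $\quad\square$

\section{Proof of Theorem~\ref{unif}}\label{s5}

For \eqref{ulow} we use the scheme of Section~\ref{s3}, with $\kappa$ computed at $p=1/2$. Let $B_j(t)$ be the event that, for $n=n_j$ and the $df$ $F_t$, the ratio in \eqref{ulow} is at least $y$ for some rational $p$. It suffices to verify \eqref{hyp} when $a=c\sqrt{I(t)}<1$ and $0<y<2^{-3/4}\sqrt{\kappa a}$. Indeed, Lemma~\ref{twopoint} then gives the bound $2^{-3/4}\sqrt{\kappa(t)}$ for almost every $t$, and the last two paragraphs of Section~\ref{s3} remove $\kappa$.

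This time take $\tilde\PP=\PP_t$, that is, $\eta=0$. The estimate of $\Lambda^\pm$ holds with $\alpha=0$, so only \eqref{union} needs proof.

Put $h=\kappa a\,a_n$ and fix a small $\eps>0$. The expansion of $u^\pm$ in \eqref{window} is uniform for $p$ near $1/2$. So for all $p$ in a fixed neighborhood of $1/2$ and large $n$, the window $(u^-(p),u^+(p)]$ has length at least $2(1-\eps)h$ and lies within $2h$ of $p$. We can therefore choose $n^{1/2+o(1)}$ rational levels with disjoint windows. Let $N_i$ be the number of $U$'s in the $i$-th window. Its variance is of order $\sqrt{n\ell}$, so the normal approximation to binomial tails applies at $O(\sqrt{\log n})$ standard deviations. It gives, uniformly in $i$,
\[
\PP_t\bigl(N_i-\EE N_i>(1-\eps)\sqrt{2nh\log n}\,\bigr)\ge n^{-(1-\eps)/2+o(1)} .
\]
Multinomial counts satisfy $\PP(N_i\le x_i\text{ for all }i)\le\prod_i\PP(N_i\le x_i)$ (Mallows \cite{mal}). Hence at least one of the above events occurs, except with probability at most $\exp(-n^{\eps/2+o(1)})$. At the corresponding level, Lemma~\ref{diff} gives
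\[
\frac{|L_{n,0}(p,F^+)-L_{n,0}(p,F^-)|}{Q'(p)}\ge(1-\eps)\Bigl(\frac{2h\log n}n\Bigr)^{1/2}-O_P(h^2),
\]
with the error uniform in the level. Here $(2h\log n/n)^{1/2}=2^{1/4}\sqrt{\kappa a}\,\bar b_n$ and $2^{1/4}\sqrt{\kappa a}>2y$. Also $d^\pm\sim Q'(p)$ uniformly. For small $\eps$ this proves \eqref{union}, and hence \eqref{ulow}.

We turn to \eqref{uup}. By Finkelstein's law \cite{fin}, for every closed set $I\subset[0,1]$,
\begin{equation}\label{fink}
\limsup_{\nty}\ \sup_I|A_n|/a_n=2\sup_{u\in I}\sqrt{u(1-u)}\qquad\text{a.s.}
\end{equation}
All the estimates below hold a.s., uniformly in $p$.

Let $1/20\le p\le19/20$, and put $x=V_n(p-a_n)$, $z=V_n(p+a_n)$. By \eqref{inv} and \eqref{fink} we have $x\le p+o(a_n)$, $z\ge p-o(a_n)$ and, eventually, $z-x\le5a_n$. Then \eqref{inv} and Lemma~\ref{second} give $z-x=2a_n+o(a_n)$. Let $y$ be the point of $[x,z]$ nearest to $p$. Then $y-p=o(a_n)$, and Lemma~\ref{second} with small $\lambda$ gives $A_n(y)-A_n(p)=o(\bar b_n)$. By Taylor's formula and \eqref{inv},
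\begin{align*}
\frac{\bar T_n(p)-L_{n,0}(p,F)}{Q'(p)}&=\frac{x+z}2-p+A_n(p)+O(a_n^2)\\
&=-\tfrac12\bigl[A_n(x)-2A_n(y)+A_n(z)\bigr]+o(\bar b_n).
\end{align*}
By Lemma~\ref{second} its absolute value is at most $(\frac12+o(1))(2a_n\log n/n)^{1/2}=(2^{-3/4}+o(1))\bar b_n$.

For the remaining $p$, use \eqref{fink} with $I=[0,1/18]\cup[17/18,1]$. It shows that $|V_n(p)-p|\le a_n/2$ eventually. The remainder divided by $Q'(p)$ is $A_n(p)-A_n(V_n(p))+O(a_n^2)$, and Lemma~\ref{second} with $\lambda=1/2$ gives the same bound. $\quad\square$

\section{Proof of Theorem~\ref{inter}}\label{s6}

Write $p=p_n$ and use \eqref{local} with $h=s_n$ and $\rho=(s_n/n)^{1/2}$. Then
\[
\beta_{n,\nu}=Q'(p)h^\nu\rho,\qquad\rho/h=1/(n\rho)\asymp r_n^{-1/4},\qquad h/(p\wedge q)\asymp r_n^{-1/2}.
\]
Moreover,
\begin{equation}\label{weak}
(z_n,w_n)\xrightarrow{d}(Z,W)
\end{equation}
with respect to locally uniform convergence. Indeed, the summands are bounded by $O(1/n\rho)$, and the covariance of $z_n$ and $w_n(t)$ is $O(1/n\rho)$. Lindeberg's theorem gives the finite-dimensional limits, and Lemma~\ref{maximal} gives tightness.

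\medskip
{\it Proof of \eqref{limit}.} Let $\tilde F=H\circ F\in\mathcal N_n(M)$. For large $n$ we have $|H^{-1}(u)-u|\le2Mr_n^{-1/2}(u\wedge(1-u))$, which is $O(h)$ on the intervals in $[A_3]$. Thus $[A_3]$ holds for $\tilde F^{-1}=Q\circ H^{-1}$, whose derivative at $p$ is $(1+o(1))Q'(p)$. We may therefore write $F$ for $\tilde F$.

A difference of uniform order statistics whose ranks differ by $i$ has mean $i/(n+1)$ and variance at most $i/n^2$. Hence
\begin{equation}\label{mom}
\EE\,\omega_n(t)^2\le C(1+|t|),\qquad|t|\le\lambda_n .
\end{equation}
As $V_n(p)-p=O_P(h)$, the points $V_n(p\pm\lambda_nh)$ lie within $2\lambda_nh$ of $p$ with probability tending to one. By $[A_3]$ and \eqref{mom},
\[
\hat d/d=1+o_P(r_n^{-1/4})+O_P(\lambda_n^{-1/2}\rho/h).
\]
So \eqref{slope} and \eqref{yy} hold in probability with $K=\lambda_n$.

By \eqref{weak} and Skorokhod's representation, \eqref{conv} holds jointly in distribution on every fixed interval, with $z=Z$ and $\omega(t)=W(-Z)-W(t-Z)$. This $\omega$ is again a two-sided Wiener process independent of $Z$. The assertion about $S_{n,\nu}$ follows.

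By \eqref{yy} and \eqref{mom}, on an event of probability tending to one, $|y_{n,\nu}(t)|$ is bounded for all $|t|\le\lambda_n$ by a process with mean at most $C(1+t^2)$. The fourth moments of $\mu_n$ are bounded. So the part $|t|>K$ of $\int y_{n,\nu}\,d\mu_n$ is negligible as $\nty$ and then $K\to\infty$. Therefore
\[
\frac{T^*_{n,\nu}-L_{n,\nu}}{\beta_{n,\nu}}\xrightarrow{d}\int y_\nu\,d\Phi-y_\nu(Z)
=\int(-t)^\nu\bigl(\mathbf 1\{Z\le t\}-\Phi(t)\bigr)\,d\omega(t).
\]
This proves \eqref{limit}. Conditioning on $Z$ shows that the second moment is $v_\nu$. Since the sequence $\tilde F$ was arbitrary, the left side of \eqref{lam} is at most $v_\nu$.

\medskip
{\it The lower bound in \eqref{lam}.} Take $b\in C^\infty[0,1]$ with $b(0)=0$ and $b=1$ near $1$. The number $\sigma^2=\int(b')^2$ can be made arbitrarily close to $1$. Put $\chi(u)=b(u/p)$ for $u\le p$ and $\chi(u)=b((1-u)/q)$ for $u\ge p$. Then $\int(\chi')^2=\sigma^2/(pq)$. For an integer $K$ and $x\in\mathcal X=\{i/K:\,|i|\le K^2\}$ set
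\[
H_x(u)=u-xh\chi(u),\qquad F_x=H_x\circ F .
\]
These $df$'s belong to $\mathcal N_n(M)$ when $M\ge K\sup|b'|$ and $n$ is large. Since $\chi=1$ near $p$, we have $F_x^{-1}(p)=Q(p+xh)$ and $(F_x^{-1})'(p)=Q'(p+xh)$ for large $n$.

Work under $F$. The variable $D_n=-h\sum_i\chi'(U_i)$ has variance $\sigma^2$ and summands of size $O(r_n^{-1/2})$. Its covariance with $z_n$ is $-1$, and its covariance with $w_n(t)$ is eventually zero. So \eqref{weak} holds jointly with $D_n\xrightarrow{d}D$, where $(D,Z)$ is normal and independent of $W$. The likelihood ratios satisfy
\[
\Lambda_n(x)=\prod_{i=1}^n(1-xh\chi'(U_i))\xrightarrow{d}\Lambda(x)=\exp(xD-x^2\sigma^2/2).
\]
Jointly with this, Lemma~\ref{diff} with $\eps=o(r_n^{-1/4})$ and $m=O_P(h)$ gives
\[
\Gamma_n(x)=(-1)^{\nu+1}\frac{L_{n,\nu}(p,F_x)-L_{n,\nu}(p,F)}{\beta_{n,\nu}}\xrightarrow{d}\Gamma(x)=\int_0^x(t+Z)^\nu dW(t).
\]
The maximal risk of any $T_n$ is at least its average risk over $\mathcal X$, and hence at least
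\[
\EE_F\ \min_{a\in\mathbb R}\ \frac1{|\mathcal X|}\sum_{x\in\mathcal X}\Lambda_n(x)\min\{(a-\Gamma_n(x))^2,M\}.
\]
The integrand is a non-negative continuous function of $(\Lambda_n,\Gamma_n)$, and $a$ can be restricted to the convex hull of the values $\Gamma_n(x)$. Let $\nty$, using Fatou's lemma, and then $M\to\infty$, using monotone convergence. We find that the left side of \eqref{lam} is at least
\begin{equation}\label{bayes}
\EE\Bigl[\frac1{|\mathcal X|}\sum_x\Lambda(x)\cdot\mathrm{Var}_\Pi\,\Gamma\Bigr],
\end{equation}
where $\Pi$ is the $df$ on $\mathcal X$ with weights proportional to $\Lambda(x)$. A variance is half the mean squared difference of two independent copies. Integrating over $W$ therefore gives
\[
\EE[\mathrm{Var}_\Pi\,\Gamma\mid D,Z]=\int(t+Z)^{2\nu}\,\Pi(t)(1-\Pi(t))\,dt .
\]
The weight in \eqref{bayes} amounts to drawing $x$ uniformly from $\mathcal X$ and replacing $(D,Z)$ by $(D+\sigma^2x,Z-x)$. After this replacement, $\Pi(x+D/\sigma^2+t)\to\Phi(\sigma t)$ in probability as $K\to\infty$. By Fatou's lemma the lower limit of \eqref{bayes} is at least
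\[
\EE\int(t+Z+D/\sigma^2)^{2\nu}\,\Phi(\sigma t)(1-\Phi(\sigma t))\,dt\ \ge\ \sigma^{-2\nu-1}v_\nu ,
\]
where we used that $\Phi(1-\Phi)$ is even. It remains to let $\sigma\to1$. $\quad\square$

\section{Proof of Corollary~\ref{anypsi}}\label{s7}

We use Le Cam's argument that estimators are regular almost everywhere (cf.\ \cite[Chapter~8]{vdv}). Put $\xi(\theta)=F_\theta^{-1}(p)$ and
\[
m_n(\theta)=\EE_\theta\arctan\bigl(\sqrt n\,(T_n-\xi(\theta))\bigr),\qquad S=\{\theta:\ m_n(\theta)\to0\}.
\]
Let $e_i$ be the $i$-th unit vector, and extend functions by zero outside $\Theta$. We have $m_n\mathbf 1_S\to0$ and $\mathbf 1_S(\cdot+e_i/\sqrt n)\to\mathbf 1_S$ in $L^1$. Hence $m_n(\theta+e_i/\sqrt n)\to0$ in measure on $S$. So for each $i$ this convergence holds almost everywhere on $S$ along a subsequence. Discard these null sets and the null set of Theorem~\ref{lower}.

Suppose that a pair $(c,\psi)$ exists for a remaining $\theta$. Since $b_{n,0}=o(n^{-1/2})$, the statistic $T_n$ is asymptotically linear with influence function $\psi$, and so $\theta\in S$. Let $g_i$ be the score in the direction $e_i$, and put
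\[
\psi_\theta(x)=(F_\theta^{-1})'(p)\,\bigl(p-\mathbf 1\{x\le\xi(\theta)\}\bigr).
\]
Differentiating $F_\theta(\xi(\theta))=p$ gives $\partial\xi/\partial\theta_i=\EE_\theta\psi_\theta g_i$. Put $\theta_n=\theta+e_i/\sqrt n$. By Le Cam's third lemma, under $\PP_{\theta_n}$,
\[
\sqrt n\,(T_n-\xi(\theta_n))\xrightarrow{d}N\bigl(\EE_\theta(\psi-\psi_\theta)g_i,\ \EE_\theta\psi^2\bigr).
\]
As $m_n(\theta_n)\to0$ along a subsequence, the mean of this limit is zero. The scores $g_i$ span a dense subspace of the functions of mean zero (Section~\ref{s3}). Thus $\psi=\psi_\theta$, which contradicts \eqref{low}. $\quad\square$

\section{Appendix}

The following estimates are of a standard kind. Lemma~\ref{strassen} is the upper half of the functional law used in \cite{dm}, and Lemma~\ref{second} is a variant of the upper bound of Stute \cite{stu}. We include short proofs. We use Bernstein's maximal inequality: for i.i.d.\ centered $\eta_i$ with $|\eta_i|\le B$ and variance at most $v$,
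\begin{equation}\label{bern}
\PP\Bigl(\max_{n\le N}\Bigl|\sum_{i\le n}\eta_i\Bigr|>x\Bigr)\le2\exp\Bigl(-\frac{x^2}{2Nv+2Bx/3}\Bigr).
\end{equation}
By an $\eps$-block we mean the range $N/(1+2\eps)<n\le N$ with $N=\lfloor(1+\eps)^i\rfloor$. These blocks cover all large $n$.

\begin{lemma}\label{maximal}
If $[u_0,u_0+D]\subset[0,1]$, $D\le1/2$ and $0<x\le4ND$, then
\[
\PP\Bigl(\max_{n\le N}\ \sup_{0\le u\le D}n|A_n(u_0+u)-A_n(u_0)|>x\Bigr)\le8\exp\Bigl(-\frac{x^2}{16ND}\Bigr).
\]
\end{lemma}

\noindent{\bf Proof.} We may take $u_0=0$. The process $M(u)=NA_N(u)/(1-u)$ is a martingale. For $0<\lambda\le1/2$, the binomial moment generating function gives $\EE e^{\pm\lambda M(D)}\le e^{4ND\lambda^2}$. Doob's $L^2$ inequality for $e^{\pm\lambda M/2}$ then yields
\[
\EE\exp\Bigl(\lambda\sup_{u\le D}N|A_N(u)|\Bigr)\le8e^{4ND\lambda^2}.
\]
The sequence $\sup_{u\le D}n|A_n(u)|$ is a submartingale in $n$. Apply Doob's maximal inequality with $\lambda=x/(8ND)$. $\quad\square$

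\begin{lemma}\label{strassen}
Fix $p$ and define $(z_n,w_n)$ by \eqref{local} with $h_n$, $\rho_n$ from \eqref{hrho}. Almost surely, every subsequence has a further subsequence converging locally uniformly to a pair $(z,w)$ with $w$ absolutely continuous and $z^2+\int(w')^2\le1$.
\end{lemma}

\noindent{\bf Proof.} Apply Lemma~\ref{maximal} with $N=2^i$, $D=\eps h_N$ and $x=6\sqrt{ND\ell_N}$ to a bounded number of adjacent intervals around $p$. The probabilities are summable in $i$. Hence, for each $K$, a.s.
\begin{equation}\label{equi}
\limsup_{\nty}\ \sup\bigl\{|w_n(t)-w_n(t')|:\ |t|\le K,\ |t-t'|\le\eps\bigr\}\le C\sqrt\eps .
\end{equation}
Let $\varphi$ be a step function of compact support and $\alpha$ a number with $\alpha^2+\int\varphi^2\le1$. The variable
\[
n\alpha A_n(p)/\sqrt{pq}+nh_N^{-1/2}\int\varphi\bigl((u-p)/h_N\bigr)\,dA_n(u)
\]
is a sum of $n$ i.i.d.\ centered terms of size $O(h_N^{-1/2})$ and variance at most $1+o(1)$. By \eqref{bern} and the Borel -- Cantelli lemma, a.s.\ it is at most $(1+\eps)\sqrt{2N\ell_N}$ on all late $\eps$-blocks. Divide by $\sqrt{2n\ell_n}$ and replace $h_N$ by $h_n$, which costs $O(\sqrt\eps)$ by \eqref{equi}. Letting $\eps\to0$ we get
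\[
\limsup_{\nty}\Bigl(\alpha z_n+\int\varphi\,dw_n\Bigr)\le1\qquad\text{a.s.}
\]
This holds simultaneously for all $(\alpha,\varphi)$ with rational values and jump points. In particular $z_n$ is bounded. Compactness follows from \eqref{equi} by the Arzel\`a -- Ascoli argument, and the description of the limits from the Riesz representation theorem. $\quad\square$

\begin{lemma}\label{second}
For every $\lambda>0$, almost surely,
\[
\limsup_{\nty}\ \sup_{\substack{0\le x\le y\le z\le1\\ z-x\le\lambda a_n}}\frac{|A_n(x)-2A_n(y)+A_n(z)|}{(\lambda a_n\log n/n)^{1/2}}\le1 .
\]
Taking $y=x$ gives the same bound for the increments $A_n(z)-A_n(x)$.
\end{lemma}

\noindent{\bf Proof.} On an $\eps$-block, round $x,y,z$ down to a grid of mesh $D=\eps a_N$. There are $O(\sqrt N)$ cells. By Lemma~\ref{maximal} with threshold $4\sqrt{ND\log N}$, a.s.\ on all late blocks the rounding changes the numerator by at most $C(\eps a_n\log n/n)^{1/2}$.

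There are $O(\sqrt N)$ rounded triples, and they satisfy $z-x\le\lambda'a_N$ with $\lambda'=\lambda(1+\eps)+\eps$. For each of them, $n[A_n(x)-2A_n(y)+A_n(z)]$ is a sum of i.i.d.\ centered terms bounded by $2$, with variance at most $\lambda'a_N$. By \eqref{bern}, its absolute value exceeds $(1+\eps)\sqrt{N\lambda'a_N\log N}$ for some $n\le N$ with probability at most $N^{-(1+\eps)^2/2+o(1)}$. These bounds are summable over triples and blocks. Let $\eps\to0$. $\quad\square$

\end{document}
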